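\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\av}[1]{\left\langle #1\right\rangle_N}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{An Elementary Proof that Least Squares Recovers the Pricing Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consistency of the constrained least squares estimator of a cumulative pricing kernel is derived directly from the strong law of large numbers, by clipping the fitted prices. The errors need only a finite variance, and the kernels need no a priori bound. Convergence is uniform inside the range of strikes, and on the whole range if the end values of the kernel are imposed. Without a condition at the boundary, the whole-range statement of Kargin (2003) is shown to be false.

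\medskip
MSC (2020) 62G08, 62G20, 45Q05
\end{abstract}

\section{Introduction}

In a market without arbitrage, a European put with strike $K$ costs
\begin{equation}
S(K)=\int_0^K P(x)\,dx,
\end{equation}
where $P$, the cumulative pricing kernel, is a non-decreasing function. Exact prices at all strikes would therefore reveal $P$ by differentiation.\footnote{This observation goes back to Breeden and Litzenberger (1978).} Actual quotes are finite in number and noisy, and a natural substitute for differentiation is to choose the non-decreasing function whose prices fit the quotes best. The main theorem of Kargin (2003, Theorem 2) asserts that this estimator converges to $P$ uniformly with probability one. The purpose of this paper is to give a short and self-contained proof of its consistency.

The statement first needs a correction. As printed, it claims uniform convergence on the whole closed range of strikes $[0,B]$. This is false, because the fit can always bend upward to chase the quote with the largest strike (Proposition \ref{failure}). Under the original assumptions we prove uniform convergence on every closed subinterval of $(0,B)$. We also prove the printed conclusion, on all of $[0,B]$, when the candidate kernels are confined between $P(0)$ and $P(B)$. No larger upper bound will do.

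The difficulty in any proof is that the fitted price curve depends on the noise and is not known to be bounded or equicontinuous. We avoid establishing either property. Instead we clip the curve at a fixed high level. The clipped curve has bounded variation, so the noise averages out against it. Clipping worsens the fit only at quotes with very large errors, so it costs little. Hence the fitted prices are nearly right at most strikes. On the other hand, a monotone kernel that is wrong at a single interior point misprices a whole interval of strikes. These observations make up the entire proof.

Several other proofs are available. Kargin combines Banach's inverse mapping theorem, which does not apply to a cone of monotone functions, with the theorem of Hanson and Pledger (1976) on concave regression. The latter carries all the probabilistic work and concerns interior subintervals. The closest complete result is that of Seijo and Sen (2011), who obtain interior consistency of convex least squares and of its derivative under finite variance. Their proof, like that of Lim and Glynn (2012), works in any dimension. It bounds the estimator from above and below on interior sets, deduces a Lipschitz bound, and then uses finite coverings of a class of convex functions. D\"umbgen, Freitag and Jongbloed (2004) obtain rates of convergence for subgaussian errors from the optimality conditions. The proof below needs no bounds on the estimator, no covering numbers and no optimality conditions. The only probabilistic result it quotes is the strong law for independent identically distributed variables.

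The individual devices are familiar. Comparing the fit with that of the true function is the usual first step in least squares theory (van de Geer 1987). Truncation appears, together with entropy conditions, in van de Geer and Wegkamp (1996) and in Gy\"orfi et al.\ (2002). Lemma \ref{noise} is the partition argument of the Glivenko--Cantelli theorem. The contribution here is to show that, once joined by the clipping inequality (\ref{clip}), these devices suffice. That convex regression misbehaves at the boundary is also known; see Han and Wellner (2016), Ghosal and Sen (2017), and Liao et al.\ (2024, Theorems 1 and 2).

Section 2 sets up the notation. Section 3 treats the inversion of exact prices. Section 4 proves the main result, Theorem \ref{main}, which depends only on Lemmas \ref{polya}--\ref{noise}, and extends it to other payoffs. Section 5 deals with the entropy penalty, and Section 6 concludes. Theorems 1--4 are numbered like their counterparts in Kargin's paper.

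\section{What is being estimated?}

Let $\M$ be the set of all non-decreasing real functions on $[0,B]$. Throughout, the true cumulative kernel $P$ is a fixed continuous member of $\M$. Candidate kernels $Q\in\M$ may have jumps. The put prices generated by $Q$ form the convex function
\begin{equation}
AQ(K)=\int_0^K Q(x)\,dx,\qquad 0\le K\le B.
\end{equation}
More generally, let $F(x,\theta)$, $0\le\theta\le B$, be payoffs that have bounded variation in $x$ and vanish for $x>B$. Their prices are the Lebesgue--Stieltjes integrals
\begin{equation}
A_FQ(\theta)=-\int_0^B Q(x)\,dF(x,\theta).
\end{equation}
We write $\|g\|_\infty$ and $V(g)$ for the supremum norm and the total variation of $g$ on $[0,B]$, and $u_+$ for $\max(u,0)$.

By a classical argument of P\'olya, it is enough to recover $P$ one point at a time.

\begin{lemma}
\label{polya}
Suppose that $Q_n\in\M$ and $Q_n(x)\to P(x)$ for every $x\in(0,B)$. Then the convergence is uniform on $[a,b]$ whenever $0<a<b<B$. One may take $a=0$ if all $Q_n\ge P(0)$, and $b=B$ if all $Q_n\le P(B)$. If the $Q_n$ are uniformly bounded, they converge to $P$ in $L^2[0,B]$.
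\end{lemma}

\textbf{Proof:} For $s\le x\le t$, monotonicity gives
\begin{align*}
Q_n(x)-P(x)&\le [Q_n(t)-P(t)]+[P(t)-P(s)],\\
P(x)-Q_n(x)&\le [P(s)-Q_n(s)]+[P(t)-P(s)].
\end{align*}
Let $s<t$ be neighboring points of a finite grid on $[a,b]$. The second bracket in each line is uniformly small when the grid is fine. The first tends to zero at interior grid points, and under the additional hypotheses it is non-positive at $t=B$ and at $s=0$ respectively. The last claim follows by bounded convergence. QED.

\section{Inversion is stable away from the endpoints.}

Monotonicity alone does not give $A$ a continuous inverse in the supremum norm. The kernels $Q_n(x)=(x/B)^n$ are continuous, non-decreasing and of norm one, while $\|AQ_n\|_\infty=B/(n+1)$. Thus Theorem 1 and Corollary 1 of Kargin (2003) fail as printed. At an interior point, however, an error in the kernel always shows in the prices.\footnote{The lemma is a form of the difference quotient argument by which derivatives of convex functions converge (Rockafellar 1970, Theorem 25.7). D\"umbgen, Freitag and Jongbloed (2004) likewise use the shape constraint to spread an error at one point over an interval.}

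\begin{lemma}
\label{slope}
Given $x\in(0,B)$ and $\delta>0$, there are $c>0$ and four intervals $J_1,\dots,J_4\subset[0,B]$ of positive length with the following property. If $Q\in\M$ and $|Q(x)-P(x)|\ge2\delta$, then $|AQ-AP|\ge c$ throughout at least one of these intervals.
\end{lemma}

\textbf{Proof:} Choose $h>0$ so that $[x-3h,x+3h]\subset[0,B]$ and $|P-P(x)|\le\delta$ on this interval. Put $c=\delta h/2$ and $D=AQ-AP$. If $Q(x)\ge P(x)+2\delta$, then $Q-P\ge\delta$ on $[x,x+3h]$. Consequently,
\[
D(v)-D(u)\ge 2c\quad\text{for all } u\in J_1=[x,x+h],\ v\in J_2=[x+2h,x+3h],
\]
and $J_1$ and $J_2$ cannot both contain a point where $|D|<c$. If $Q(x)\le P(x)-2\delta$, then $Q-P\le-\delta$ on $[x-3h,x]$, and the same reasoning applies to $J_3=[x-3h,x-2h]$ and $J_4=[x-h,x]$. QED.

\medskip
For general payoffs, say that $A_F$ \emph{identifies} $P$ if every $Q\in\M$ with $A_FQ=A_FP$ equals $P$ almost everywhere. Since $Q$ is monotone and $P$ is continuous, such a $Q$ equals $P$ everywhere on $(0,B)$.

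\begin{theorem}
\label{stable}
Let $Q_n\in\M$. Suppose that either

(a) $AQ_n\to AP$ pointwise, or

(b) $A_FQ_n\to A_FP$ pointwise, $A_F$ identifies $P$, and the $Q_n$ are uniformly bounded.

\noindent Then $Q_n\to P$ on $(0,B)$, and the conclusions of Lemma \ref{polya} hold.
\end{theorem}

\textbf{Proof:} For (a), apply Lemma \ref{slope} and use the convergence of prices at one point of each $J_k$. For (b), recall Helly's selection theorem: a uniformly bounded sequence in $\M$ has a subsequence that converges at every point. By bounded convergence, the limit $Q$ of any such subsequence satisfies $A_FQ=A_FP$, so it equals $P$ on $(0,B)$. Every subsequence of $Q_n$ therefore has a further subsequence tending to $P$ on $(0,B)$. QED.\footnote{This use of compactness is classical for ill-posed problems with monotone solutions; see Goncharskii and Yagola (1969).}

\begin{corollary}
On the continuous non-decreasing functions with prescribed values at $0$ and $B$, the operator $A$ has a continuous inverse in the supremum norm. So does any $A_F$ that identifies each of these functions.
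\end{corollary}

\textbf{Proof:} In this class $P(0)\le Q_n\le P(B)$, so Theorem \ref{stable} gives uniform convergence on $[0,B]$. QED.

\medskip
In (b), injectivity on continuous kernels alone would not be enough. Take $B=1$ and $P(x)=x$, let $Q$ be the indicator of $[1/4,1]$, and put $U=A(Q-P)$, so that $U(1)=1/4$. The payoffs
\begin{equation}
F(x,\theta)=(\theta-x)_+-4U(\theta)(1-x)_+ \label{example}
\end{equation}
give $A_Ff=Af-4Af(1)\,U$. This vanishes exactly when $f$ is almost everywhere a multiple of $Q-P$, so $A_F$ is injective on continuous functions. Yet continuous kernels that approach $Q$ in $L^2$ have prices that approach $A_FP$ uniformly.

\section{Least squares recovers the kernel.}

The observed quotes are
\begin{equation}
Y_i=AP(x_i)+\varepsilon_i,\qquad i=1,2,\dots,
\end{equation}
where the errors are independent and identically distributed, with mean zero and finite variance. The strikes $x_i\in[0,B]$ are fixed and have a positive limiting density. That is, for every interval $I$, the fraction of $x_1,\dots,x_N$ lying in $I$ tends to $\mu(I)$, where $\mu$ is a probability measure with a positive density on $[0,B]$.\footnote{Strikes drawn independently from $\mu$, and independently of the errors, are covered by conditioning on them.}

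Write $\av{u}=N^{-1}\sum_{i\le N}u_i$. Inside these brackets a function $g$ on $[0,B]$ stands for the sequence $g(x_i)$. The criterion to be minimized is\footnote{The formula defining the estimator in Kargin (2003) has $\arg\max$ and omits the errors. We treat both as misprints.}
\begin{equation}
L_N(Q)=\av{(Y-AQ)^2},\qquad\text{so that}\quad L_N(P)=\av{\varepsilon^2}.
\end{equation}
Call $Q_N\in\M$ a \emph{least squares sequence} if
\begin{equation}
\limsup_{N\to\infty}\,[L_N(Q_N)-L_N(P)]\le0. \label{ls}
\end{equation}
Minimizers of $L_N$ over any subset of $\M$ that contains $P$ satisfy (\ref{ls}). So do minimizers up to an error of $1/N$, which always exist. It is therefore immaterial whether the candidates are required to be continuous, non-negative or bounded by a given constant.\footnote{Exact minimizers exist over $\M$, where the attainable price vectors form a closed polyhedral cone, and over $\{Q\in\M:\alpha\le Q\le\beta\}$, by Helly's theorem. Among continuous kernels they need not exist: the quotes $0,0,1,2$ at strikes $1,2,3,4$ can be approximated arbitrarily well, but are matched only by a kernel with a jump.}

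\begin{theorem}
\label{main}
With probability one, every least squares sequence $Q_N$ converges to $P$ uniformly on each closed subinterval of $(0,B)$. The subinterval may include $0$ if all $Q_N\ge P(0)$, and may include $B$ if all $Q_N\le P(B)$. When both bounds hold, $\|Q_N-P\|_\infty\to0$.
\end{theorem}

We need one fact about the noise. Its exceptional null set does not depend on the functions involved, so they may be chosen after seeing the data.

\begin{lemma}
\label{noise}
With probability one, $\av{\varepsilon g_N}\to0$ for every sequence of functions $g_N$ such that $\|g_N\|_\infty$ and $V(g_N)$ are bounded.
\end{lemma}

\textbf{Proof:} Partition $[0,B]$ into $m$ intervals $I_1,\dots,I_m$ of equal length. Apply the strong law to the errors whose strikes lie in $I_j$. With probability one, for all $m$ and $j$,
\[
\av{\varepsilon 1_{I_j}}\to0,\qquad \av{|\varepsilon|1_{I_j}}\to\mu(I_j)\,E|\varepsilon_1|.
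\]
Let $C$ bound $\|g_N\|_\infty$ and $V(g_N)$. On each $I_j$, replace $g_N$ by one of its values there. The error is at most the oscillation of $g_N$ on $I_j$, and these oscillations add up to at most $C$. Hence
\[
\left|\av{\varepsilon g_N}\right|\le C\sum_j\left|\av{\varepsilon1_{I_j}}\right|+C\max_j\av{|\varepsilon|1_{I_j}}.
\]
The right side tends to $C\,E|\varepsilon_1|\max_j\mu(I_j)$, which is arbitrarily small for large $m$. QED.

\medskip
\textbf{Proof of Theorem \ref{main}:} Work on the event of probability one on which Lemma \ref{noise} holds and the strong law holds for $\varepsilon_i^21_{\{|\varepsilon_i|>T\}}$ for every integer $T\ge1$.

Fix such a $T$ and let $M=T+\|AP\|_\infty$. Let $R_N=\max\{-M,\min(AQ_N,M)\}$ be the clipped price curve, and put
\[
D_N=AQ_N-AP,\qquad g_N=R_N-AP.
\]
The convex function $AQ_N$ has at most two monotone pieces, so $V(R_N)\le4M$. The fixed function $AP$ also has finite variation. By Lemma \ref{noise}, $\av{\varepsilon g_N}\to0$.

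The cost of clipping is bounded, quote by quote, by
\begin{equation}
(Y_i-R_N(x_i))^2\le(Y_i-AQ_N(x_i))^2+\varepsilon_i^21_{\{|\varepsilon_i|>T\}}. \label{clip}
\end{equation}
Indeed, lowering a fitted price to $M$ brings it closer to $Y_i$ unless $Y_i>M$, and in that case $\varepsilon_i>T$ and $0<Y_i-M\le\varepsilon_i$. Raising a price to $-M$ is symmetric.

The left side of (\ref{clip}) equals $(\varepsilon_i-g_N(x_i))^2$. Expanding the square and averaging gives
\begin{equation}
\av{g_N^2}\le[L_N(Q_N)-L_N(P)]+2\av{\varepsilon g_N}+\av{\varepsilon^21_{\{|\varepsilon|>T\}}}.
\end{equation}
Now $|g_N|\ge T\ge1$ where clipping occurs, and $g_N=D_N$ elsewhere. Therefore
\[
\limsup_{N\to\infty}\av{\min(D_N^2,1)}\le E\left[\varepsilon_1^21_{\{|\varepsilon_1|>T\}}\right].
\]
The left side does not involve $T$. Since the variance is finite, letting $T\to\infty$ yields
\begin{equation}
\av{\min(D_N^2,1)}\to0. \label{prices}
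\end{equation}

Suppose that $|Q_N(x)-P(x)|\ge2\delta$ for some $x\in(0,B)$, some $\delta>0$ and infinitely many $N$. By Lemma \ref{slope}, the upper limit of the averages in (\ref{prices}) is then at least $\min(c^2,1)\min_k\mu(J_k)>0$, a contradiction. So $Q_N\to P$ on $(0,B)$, and Lemma \ref{polya} completes the proof. QED.

\medskip
The condition at $0$ is harmless in finance: kernels are non-negative, and $P(0)=0$ if the underlying price stays positive. Convergence is then uniform on $[0,b]$ as soon as the strikes extend beyond $b$. The condition at $B$ amounts to knowing the price $P(B)$ of the claim that pays one when $x\le B$. It cannot be relaxed, whichever minimizer is selected.

\begin{proposition}
\label{failure}
Suppose that $P\ge0$, that the errors have positive variance, and that all $x_i<B$. Let $P(B)<\beta\le\infty$, and let $\mathcal C$ consist of the continuous $Q\in\M$ with $0\le Q\le\beta$. There is $\eta>0$ such that, with probability one, for infinitely many $N$ no minimizer $Q$ of $L_N$ over $\mathcal C$ satisfies $\|Q-P\|_\infty<\eta$. The same is true if continuity or non-negativity is dropped from the definition of $\mathcal C$.
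\end{proposition}

\textbf{Proof:} Choose $c>0$ with $\Pr(\varepsilon_1\ge c)>0$. The strikes are dense and smaller than $B$, so for infinitely many $N$ the strike $x_N$ exceeds $y=\max_{i<N}x_i$. By independence, with probability one $\varepsilon_N\ge c$ for infinitely many of these $N$. Take such an $N$ and a minimizer $Q$.

If $Q(B)=\beta$, then $\|Q-P\|_\infty\ge\beta-P(B)$. Otherwise $Q(x)+t(x-y)_+$ belongs to $\mathcal C$ for small $t>0$. This perturbation raises the fitted price at $x_N$ and changes no other fitted price. Minimality forces $AQ(x_N)\ge Y_N$, that is,
\begin{equation}
\int_0^{x_N}(Q-P)\,dx\ge\varepsilon_N\ge c. \label{spike}
\end{equation}
So $\eta=\min\{\beta-P(B),\,c/B\}$ has the required property. QED.

\medskip
We turn to general payoffs, replacing $A$ by $A_F$ in the definitions of $Y_i$ and $L_N$. Here we take the candidate kernels to be uniformly bounded, as Kargin does in proving his Theorem 3. Without a bound, (\ref{spike}) rules out convergence in $L^2[0,B]$ even for puts. With a bound, no clipping is needed.

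\begin{theorem}
\label{general}
Suppose that $V(F(\cdot,\theta))\le C$ and $|F(x,\theta)-F(x,\theta')|\le C|\theta-\theta'|$ for all $x,\theta,\theta'$, and that $A_F$ identifies $P$. With probability one, every uniformly bounded least squares sequence converges to $P$ in $L^2[0,B]$, and also uniformly on the intervals described in Theorem \ref{main}.
\end{theorem}

\textbf{Proof:} Let $Q\in\M$ and $|Q|\le\beta$. Then $\|A_FQ\|_\infty\le\beta C$. For $G=F(\cdot,\theta)-F(\cdot,\theta')$, the $dG$-measure of any interval is at most $2\|G\|_\infty$ in absolute value. Since $Q=-\beta+\int_{-\beta}^{\beta}1_{\{Q>t\}}\,dt$ and the sets $\{Q>t\}$ are intervals,
\[
|A_FQ(\theta)-A_FQ(\theta')|=\left|\int_0^BQ\,dG\right|\le6\beta\|G\|_\infty\le6\beta C|\theta-\theta'|.
\]
The functions $D_N=A_FQ_N-A_FP$ thus have a common bound and a common Lipschitz constant. By (\ref{ls}) and Lemma \ref{noise},
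\[
\av{D_N^2}=[L_N(Q_N)-L_N(P)]+2\av{\varepsilon D_N}\to0.
\]
If $|D_N(\theta)|\ge2c>0$ for infinitely many $N$, then for these $N$ we would have $|D_N|\ge c$ on a fixed interval of positive length, contradicting the last display. So $D_N\to0$ pointwise, and Theorem \ref{stable}(b) applies. QED.

\medskip
Again, injectivity on continuous kernels cannot replace identification. In example (\ref{example}), suppose that there is no noise and that $1/4$ is not a strike. Replace the jump of $Q$ by a linear ramp centered at $1/4$, narrow enough to miss $x_1,\dots,x_N$. The resulting continuous kernels fit the quotes exactly and stay away from $P$ in $L^2$.

\section{Adding a Relative Entropy Penalty}

Because Theorem \ref{main} asks only for (\ref{ls}), it also covers Kargin's relaxed maximum entropy method. Let $P_0$ be a prior cumulative kernel, and let
\begin{equation}
H(Q)=\int_0^B\ln\frac{dQ}{dP_0}\,dQ,
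\end{equation}
with $H(Q)=\infty$ unless $dQ$ is absolutely continuous with respect to $dP_0$. Some compatibility between $P_0$ and $P$ must be assumed, since a kernel of finite entropy is constant on every open interval on which $P_0$ is constant.

\begin{theorem}
Let $\mathcal C\subset\M$, and suppose that $P$ is a uniform limit of members of $\mathcal C$ with finite entropy. Let $\lambda_N$ be any positive numbers tending to zero, and let $Q_N$ minimize $L_N+\lambda_NH$ over $\mathcal C$ up to an error of $1/N$. With probability one, $Q_N$ is a least squares sequence, and so converges as in Theorem \ref{main}. If $\mathcal C$ is uniformly bounded, it also converges to $P$ in $L^2[0,B]$.
\end{theorem}

\textbf{Proof:} Since $u\ln u\ge-1/e$, we have $H\ge-m/e$, where $m$ is the total mass of $dP_0$. Take $Q\in\mathcal C$ with $H(Q)<\infty$ and put $g=AQ-AP$. Comparing $Q_N$ with $Q$ gives
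\[
L_N(Q_N)-L_N(P)\le\av{g^2}-2\av{\varepsilon g}+\lambda_N\left(H(Q)+m/e\right)+1/N.
\]
By Lemma \ref{noise}, the upper limit of the right side is at most $B^2\|Q-P\|_\infty^2$, which can be made arbitrarily small. This proves (\ref{ls}). Theorem \ref{main} and Lemma \ref{polya} give the rest. QED.

\section{Conclusion}

Any non-decreasing kernels that asymptotically fit the put quotes as well as the true one converge to it inside the range of strikes. After the fitted prices are clipped, this follows from the strong law of large numbers on finitely many intervals at a time. The same approach handles bounded kernels with other payoffs, and an entropy penalty. Uniform convergence of least squares on the whole range holds when the end values of the kernel are imposed, and fails under any looser upper bound.

\section*{References}

\begin{description}
\item D\"umbgen, L., S. Freitag, and G. Jongbloed (2004). Consistency of concave regression with an application to current-status data. \emph{Mathematical Methods of Statistics} 13, 69--81.

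\item Ghosal, P. and B. Sen (2017). On univariate convex regression. \emph{Sankhy\=a A} 79. arXiv:1608.04167.

\item Goncharskii, A. V. and A. G. Yagola (1969). Uniform approximation of a monotonic solution of ill-posed problems. \emph{Doklady Akademii Nauk SSSR} 184, 771--773.

\item Gy\"orfi, L., M. Kohler, A. Krzy\.zak, and H. Walk (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

\item Han, Q. and J. A. Wellner (2016). Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.

\item Hanson, D. L. and G. Pledger (1976). Consistency in concave regression. \emph{Annals of Statistics} 4, 1038--1050.

\item Kargin, V. (2003). Consistent estimation of pricing kernels from noisy price data. arXiv:math/0310223.

\item Liao, Z., S. Dai, E. Lim, and T. Kuosmanen (2024). Overfitting reduction in convex regression. arXiv:2404.09528.

\item Lim, E. and P. W. Glynn (2012). Consistency of multidimensional convex regression. \emph{Operations Research} 60, 196--208.

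\item Breeden, D. T. and R. H. Litzenberger (1978). Prices of state-contingent claims implicit in option prices. \emph{Journal of Business} 51, 621--651.

\item Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.

\item Seijo, E. and B. Sen (2011). Nonparametric least squares estimation of a multivariate convex regression function. \emph{Annals of Statistics} 39, 1633--1657.

\item van de Geer, S. (1987). A new approach to least-squares estimation, with applications. \emph{Annals of Statistics} 15, 587--602.

\item van de Geer, S. and M. Wegkamp (1996). Consistency for the least squares estimator in nonparametric regression. \emph{Annals of Statistics} 24, 2513--2523.
\end{description}

\end{document}
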